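# A Square Root Law for the Worst-Case Communication Cost of Discrete Oseen Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how the communication needed to solve a discrete Oseen problem grows as the viscosity tends to zero, whatever algorithm or preconditioner is used. We treat the unstabilized finite element discretization on the unit square for which Bramble, Pasciak and Vassilev analyzed inexact Uzawa algorithms. Two processors each hold half of the square, local computation is free, and the cost is the number of bits exchanged. Let $h$ be the mesh size and $P$ the cell Péclet number, with $1/h$ and $P$ large. For sufficiently small inverse polynomial tolerances, the worst-case cost over bounded winds is $h^{-1}\min(\sqrt P,h^{-1})$, up to logarithmic factors. The upper bound is attained by an inexact defect correction algorithm. The lower bound is unconditional and allows randomization and any number of rounds. It uses smooth divergence free winds which vary on the scale of the mesh. Consequently, no iteration whose set-up and steps each exchange $O(1/h)$ numbers of logarithmic length can converge, for all such winds, at a rate independent of both the mesh size and the viscosity.

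**Key words.** nonsymmetric saddle point problems, Oseen equations, Uzawa algorithm, Reynolds-robust preconditioners, communication complexity.

**AMS subject classifications.** 65N22, 65F10, 65N55, 68Q11.

## 1 Introduction

This paper is concerned with the best possible dependence on the Reynolds number of solvers for the discrete Oseen equations. These have the form

$$(1.1)\qquad \begin{pmatrix}\mathbf A&\mathbf B^T\\ \mathbf B&0\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}F\\0\end{pmatrix},$$

where $\mathbf B$ is a discrete divergence and $\mathbf A$ discretizes $-\nu\Delta+w\cdot\nabla$. We normalize the wind by $\|w\|_\infty\le1$, so that the cell Péclet number is $P=h/\nu$.

Bramble, Pasciak and Vassilev [5] proved that an inexact Uzawa algorithm for (1.1) converges with a preconditioner for the symmetric part of $\mathbf A$ alone, and without stabilization terms in the discretization. Their estimate gives $O(\nu^{-2})$ steps for a fixed error reduction, uniformly in $h$. They suggested that better inner iterations might improve the behavior at high Reynolds numbers. Preconditioners which are much less sensitive to $\nu$ in experiments have been developed in [7], [14], [3], [8]. The natural goal is a rate independent of both $h$ and $\nu$. Estimates for particular preconditioners cannot show that this goal is unattainable. Neither can lower bounds for matrix-vector products [6], since a preconditioner may inspect the entries of the matrix.

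We study instead the number of bits which must cross the line bisecting the domain. A matrix-vector product or a multigrid V-cycle sends $O(1/h)$ numbers across this line. For the discretization of [5], we show that the number of such exchanges which is necessary and sufficient in the worst case is

$$(1.2)\qquad M=\min(\sqrt P,\ h^{-1}),$$

up to logarithmic factors. Theorem 3.1 gives the upper bound. Theorem 5.1 gives the lower bound, for large $M$ and tolerances at most $M^{-4}$. In particular, when $\nu$ is of order $h^3$, no algorithm is substantially better than sending half of the matrix to the other processor. The lower bound concerns the worst wind, and makes no assertion about a fixed smooth wind or about other discretizations.

Communication in continuous problems was studied by Tsitsiklis and Luo [22]. The quadratic lower bound for linear systems in [23] concerns exact solution with no bound on the condition number; see also [9]. We need polynomial conditioning with a precise exponent, and prove the required statement here from an inequality of Hadar, Liu, Polyanskiy and Shayevitz [10]. Kyng and Zhang [15] embedded general linear systems in structured ones to obtain conditional hardness results. Our embedding imitates an optical network of beam splitters [18] by a bundle of jets. The upper bound builds on the approximation of solution operators by hierarchical matrices [2], [4]; for convection dominated problems, see [21].

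The remaining sections are arranged as follows. Section 2 defines the discrete problem and the cost. Section 3 analyzes an algorithm which attains (1.2). In Section 4 we construct two rotations whose product detects a very weak correlation. In Section 5 these are realized by winds and the lower bound is proved. Section 6 applies it to preconditioned iterations.

## 2 The discrete problem and its cost

In this section we fix the discretization and the model of computation. Throughout, $c$ and $C$ are positive constants independent of the mesh, the viscosity, the data and the tolerance. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_{1,\mathcal O}$ for the $H^1(\mathcal O)$ seminorm, omitting $\mathcal O$ when it is the whole domain.

Let $n=1/h\ge4$ be a power of two. The unit square $\Omega$ is divided into squares of side $h$, each cut by its diagonal of positive slope. The space $\mathbf V_h$ consists of the continuous piecewise linear vector fields which vanish on $\partial\Omega$. The squares are grouped into *macro cells* of side $2h$. A function $q$ which is constant on each square is *admissible* if $q_{SW}+q_{NE}=q_{NW}+q_{SE}$ in every macro cell. The pressures are the admissible functions of mean zero. This pair satisfies the inf-sup condition uniformly in $h$ (cf. [13], [5]).

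A field is *discretely divergence free* if its divergence is orthogonal to the admissible functions. Let $Z\subset\mathbf V_h$ be the space of such fields, and set

$$D(u,v)=\int\nabla u:\nabla v,\qquad K_w(u,v)=\frac12\int (w\cdot\nabla u)\cdot v-(w\cdot\nabla v)\cdot u .$$

The velocity in (1.1) is the unique $u\in Z$ with

$$(2.1)\qquad \nu D(u,v)+K_w(u,v)=F(v)\quad\text{for all } v\in Z.$$

We identify $F$ with the vector of its values on the nodal basis. Let $\Omega_1$ and $\Omega_2$ be the lower and upper halves of $\Omega$, and call their common side the *cut*. Processor $i$ knows $h$, $\nu$, and the restrictions of $w$ and $F$ to $\Omega_i$. Entries of $F$ on the cut belong to processor 1.

**Definition 2.1** *An $\varepsilon$-solver of cost $\mathcal C$ is a possibly randomized protocol with the following property. Whenever $\|w\|_\infty\le1$ and $|F|\le1$, the processors exchange at most $\mathcal C$ bits, and processor $i$ produces a finite element field $\tilde u$ on $\Omega_i$ such that*

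$$\nu^2\,\mathbb E\left(|\tilde u-u|_{1,\Omega_1}^2+|\tilde u-u|_{1,\Omega_2}^2\right)\le\varepsilon^2 .$$

In the proofs we stretch the domain to $[0,n]\times[-n/2,n/2]$ and replace $\nu u$ by $u$. The mesh size is then one, the required error is $\varepsilon$, and the problem becomes

$$(2.2)\qquad D(u,v)+K_w(u,v)=F(v)\quad\text{for all }v\in Z,\qquad \|w\|_\infty\le P,\quad |F|\le1 .$$

The next lemma is used in both bounds.

**Lemma 2.1** *Let $\mathcal O$ be a union of macro cells, and let $\mathcal N$ be a set of nodes interior to $\mathcal O$ which contains their centers. Call two cells linked if $\mathcal N$ contains the midpoint of their common side, or a corner at which they are diagonally opposite. Assume that any two cells are joined by a chain of links. Then a continuous piecewise linear field $v$ with $\int_{\mathcal O}\nabla\cdot v=0$ can be made discretely divergence free on $\mathcal O$ by changing its values on $\mathcal N$.*

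**Proof:** By duality, it suffices to show that an admissible $q$ is constant on $\mathcal O$ if it is orthogonal to the divergences of the nodal basis fields at $\mathcal N$. For the four squares around a node, the two conditions are equivalent to $q_{SW}=q_{NE}$ and $q_{NW}=q_{SE}$. At a center, they combine with admissibility to make $q$ constant on the macro cell. They also show that linked cells have the same constant. $\square$

## 3 Analysis of an inexact defect correction algorithm

In this section we prove the upper bound. The algorithm is defect correction with artificial viscosity (cf. [11]). Increasing the viscosity slows the iteration but shortens the description of the preconditioner, and we balance these two effects. A quantity is called *polynomially bounded* if it is at most $C(nP)^C$.

The traces of $Z$ on the cut have zero net flux. A basis for such traces consists of the tangential nodal functions and the differences of adjacent normal nodal functions. By Lemma 2.1, each extends to a bounded field $\phi_j\in Z$ supported within distance four of its node. Thus

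$$Z=\operatorname{span}\{\phi_j\}\oplus Z_1\oplus Z_2,$$

where $Z_i$ consists of the fields of $Z$ supported in $\overline\Omega_i$.

For $1\le\tau\le\sqrt P$, let $a_i$ be the form $\tau D+K_w$ integrated over $\Omega_i$. Given a coefficient vector $\lambda$, let $E_i\lambda\in\sum_j\lambda_j\phi_j+Z_i$ satisfy $a_i(E_i\lambda,v)=0$ for all $v\in Z_i$, and put $(\mathbf T_i\lambda)_j=a_i(E_i\lambda,\phi_j)$. Elimination of $Z_1$ and $Z_2$ reduces a problem for $\tau D+K_w$ to

$$(3.1)\qquad(\mathbf T_1+\mathbf T_2)\lambda=b_1+b_2,$$

where processor $i$ can compute $\mathbf T_i$ and $b_i$. Since $\lambda\cdot\mathbf T_i\lambda=\tau|E_i\lambda|^2_{1,\Omega_i}$, the norms of $E_i$, $\mathbf T_i$ and $(\mathbf T_1+\mathbf T_2)^{-1}$ are polynomially bounded.

**Algorithm 3.1 (Inexact defect correction)** *Let $\tau=\sqrt P$ if $P\le n^2$, and $\tau=1$ otherwise. Processor 2 first sends an approximation to $\mathbf T_2$. Starting from $u_0=0$, compute $u_{t+1}\in Z$ as an approximate solution of*

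$$(3.2)\qquad \tau D(u_{t+1},v)+K_w(u_{t+1},v)=F(v)+(\tau-1)D(u_t,v)\quad\textit{for all }v\in Z$$

*in the following way. Processor 2 sends a rounded $b_2$. Processor 1 solves (3.1) with the approximations it has received and returns a rounded $\lambda$. Both then solve their subdomain problems with this $\lambda$.*

**Theorem 3.1** *Let $P\ge1$, $0<\varepsilon<1$ and $\mathcal L=\log(nP/\varepsilon)$. With suitable approximations, Algorithm 3.1 is a deterministic $\varepsilon$-solver of cost at most $CnM\mathcal L^3$.*

**Remark 3.1** The wind need only be bounded and measurable. The theorem does not count local arithmetic.

The proof requires two lemmas. In both, $\tau=\sqrt P$ and $\delta=(\varepsilon/(nP))^\kappa$, where $\kappa\ge1$ is fixed and the constants may depend on $\kappa$. We associate each $\phi_j$ with its leftmost node on the cut. For a dyadic interval $I$ of the cut, $\operatorname{far}(I)$ is the set of indices outside $I$ and its two neighbors of the same length.

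**Lemma 3.1** *Let $I$ have length $\ell$, with $16\le\ell\le n/4$. The block of $\mathbf T_2$ with rows $I$ and columns $\operatorname{far}(I)$ is within $\delta$ in norm of a matrix of rank at most $C(\sqrt P\,\ell\mathcal L)^{1/2}$. The same holds for $\mathbf T_2^T$.*

**Proof:** Let $H$ be a power of two with $2\le H\le\ell/4$, and let $J=\ell/(4H)$. For $0\le s\le J$, let $B_s$ be the part of $\Omega_2$ within distance $\ell/4+sH$ of $I$ in the maximum norm. The shell $\Sigma=B_{s+1}\setminus B_s$ consists of at most $3\ell/H$ squares of side $H$.

Let $\lambda$ be supported in $\operatorname{far}(I)$ and set $u=E_2\lambda$. Then $u$ vanishes on the part of the cut bordering $B_J$. Choose a cutoff $\chi$ on $\Omega_2$ which is one on $B_s$ and zero outside $B_{s+1}$, with $|\nabla\chi|\le C/H$. Let $v^0$ be the nodal interpolant of $\chi u$.

Require that $u$ and $\nabla\cdot v^0$ have mean zero on each square of $\Sigma$. These are at most $m=9\ell/H$ linear conditions on $\lambda$. The inf-sup condition on each square then lets us correct $v^0$ inside $\Sigma$ to a field $v\in Z_2$. By Poincaré's inequality on these squares,

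$$|v|_{1,\Sigma}+H^{-1}\left(\|v\|_{L^2(\Sigma)}+\|u\|_{L^2(\Sigma)}\right)\le C|u|_{1,\Sigma}.$$

Now $a_2(u,v)=0$, and the convective integrand vanishes on $B_s$ because $v=u$ there. Hence

$$(3.3)\qquad \tau|u|^2_{1,B_s}\le C(\tau+PH)\,|u|^2_{1,\Sigma}.$$

We combine the shells by a determinant argument, in the manner of Li and Wang [16]. Set $q_s(\lambda)=|E_2\lambda|^2_{1,B_s}$. Choose a polynomially bounded $\Gamma\ge1$ such that

$$q_J(\lambda)\le\Gamma^2|\lambda|^2,\qquad |(\mathbf T_2\lambda)_I|^2\le\Gamma^2q_0(\lambda).$$

The second bound follows from Friedrichs' inequality on $B_0$.

Suppose that $q_0(\lambda)\ge(\delta/\Gamma)^2|\lambda|^2$ on a subspace of dimension $2m$. On this subspace $q_{s+1}\ge q_s$. By (3.3), $q_{s+1}\ge(1+\beta)q_s$ on a further subspace of dimension at least $m$, where $\beta=c/(\sqrt PH)$. The minimax principle gives $\det q_{s+1}\ge(1+\beta)^m\det q_s$. Therefore

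$$(1+\beta)^{mJ}\le(\Gamma^2/\delta)^{4m},$$

which implies $\ell\le C\sqrt PH^2\mathcal L$.

This is false if $H$ is the largest power of two below $c(\ell/(\sqrt P\mathcal L))^{1/2}$, with $c$ small. The block then has fewer than $18\ell/H$ singular values above $\delta$, as required. If this choice gives $H<2$, then $\ell\le C\sqrt P\mathcal L$ and the trivial rank bound $2\ell$ suffices. Finally, transposing $\mathbf T_2$ amounts to replacing $w$ by $-w$. $\square$

**Lemma 3.2** *An approximation within $\delta$ of $\mathbf T_2$ can be described by $Cn\sqrt P\mathcal L^3$ bits.*

**Proof:** We may assume $n\ge64$. We use nested bases, as in [4]. For intervals of length 16, let $V_I$ be the full coordinate space. For a longer interval with halves $I'$ and $I''$, project the range of the approximation in Lemma 3.1 onto $V_{I'}\oplus V_{I''}$, and call the result $V_I$.

Let $e_I$ be the error made by projecting the columns of the block $(I,\operatorname{far}(I))$ onto $V_I$. Since $\operatorname{far}(I)$ is contained in $\operatorname{far}(I')$ and $\operatorname{far}(I'')$, we have $e_I\le e_{I'}+e_{I''}+\delta$. Thus $e_I\le n\delta$. Construct spaces $V_I^*$ for $\mathbf T_2^T$ in the same way.

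Apart from $O(n)$ entries near the diagonal, $\mathbf T_2$ is partitioned into blocks $(I,J)$, where $I$ and $J$ are nonadjacent intervals of equal length with adjacent parents. Each $I$ occurs in at most three such pairs. We send the entries near the diagonal and the compression of each block to $V_I\times V_J^*$. We also send the coordinates of an orthonormal basis of each space in the bases of its halves.

At length $\ell$ this takes at most $C(n/\ell)\sqrt P\,\ell\mathcal L$ numbers, and there are at most $C\mathcal L$ lengths. The basis changes have norm one, so $C\mathcal L$ bits for each number give a total error of at most $Cn^C\delta$. Applying the construction with a larger $\kappa$ completes the proof. $\square$

**Proof (of Theorem 3.1):** If (3.2) is solved exactly, the errors $e_t=u-u_t$ satisfy

$$\tau D(e_{t+1},v)+K_w(e_{t+1},v)=(\tau-1)D(e_t,v).$$

Taking $v=e_{t+1}$ gives $|e_{t+1}|_1\le(1-1/\tau)|e_t|_1$. Also $|e_0|_1\le Cn$.

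Errors of size $\delta$ in $\mathbf T_2$, $b_2$ and $\lambda$ change a step by a polynomially bounded multiple of $\delta$, as long as $|u_t|_1\le Cn$. For a sufficiently large absolute constant $\kappa$, induction therefore gives

$$|e_{t+1}|_1\le(1-1/\tau)|e_t|_1+\varepsilon/(2\tau).$$

Thus $C\tau\mathcal L$ steps suffice, each costing $Cn\mathcal L$ bits. If $P\le n^2$, Lemma 3.2 bounds the initial message. Otherwise we send all of $\mathbf T_2$, rounded, with $Cn^2\mathcal L$ bits. $\square$

## 4 A resonance problem for two rotations

In this section we construct the finite dimensional problem behind the lower bound. Let $k$ be a large even integer and let $\mathbf e$ be the first coordinate vector. We call $R\in SO(d)$ *resonant* if some $\zeta$ satisfies

$$(4.1)\qquad \zeta\cdot\mathbf e=1,\qquad|\zeta|^2\le k\log^3k,\qquad|\zeta-R\zeta|\le k^{-4},$$

and *nonresonant* if some $\xi$ satisfies

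$$(4.2)\qquad \xi-R\xi=\mathbf e,\qquad|\xi|^2\le k\log^3k .$$

Set $\theta=(\log k)/k$ and let $\sigma\in\{0,1\}$. A *$\sigma$-sample* consists of $k(k+1)/2$ independent pairs of jointly normal variables with mean zero, variance one and correlation $\sigma\theta$. Processor $i$ sees the $i$-th member of each pair.

**Theorem 4.1** *There is $d\le Ck\log^2k$ for which the following holds. Without communication or knowledge of $\sigma$, processor $i$ can compute $R_i\in SO(d)$ from its part of a $\sigma$-sample and private randomness. With probability tending to one as $k\to\infty$, the product $R_1R_2$ is resonant if $\sigma=1$ and nonresonant if $\sigma=0$.*

**Remark 4.1** The correlation changes the number of negative eigenvalues of a random matrix. We convert this number into the dimension of an approximate kernel by a chain of transfer matrices, an idea familiar from domain wall fermions [12]. The final passage to a product of two reflections is borrowed from quantum query algorithms [19].

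We use three facts about a symmetric $k\times k$ matrix $Y$ whose entries on and above the diagonal are independent centered normal variables of variance $(1+\delta_{ab})/(4k)$. First, $\|Y\|\to1$ in probability. Second, the expected number of eigenvalues in an interval $I$ is at most $Ck|I|$ [1]. Third, let $\Phi$ be the semicircle distribution function on $[-1,1]$. If $j/k$ tends to a point of $(0,1)$, then the $j$-th smallest eigenvalue satisfies

$$(4.3)\qquad \lambda_j(Y)=\Phi^{-1}(j/k)+O(\sqrt{\log k}/k)\quad\text{in probability};$$

see [17, Theorem 5]. We also use the inverse Wishart identity $\mathbb E(G^TG)^{-1}=kI/(a-b-1)$ for an $a\times b$ matrix of independent $N(0,1/k)$ entries, valid when $a\ge b+2$.

**Proof (of Theorem 4.1):** Processor $i$ scales its sample to form a symmetric matrix $X_i$ with entry variances $(1+\delta_{ab})/(8k)$. Then $X_1+X_2=(1+\sigma\theta)^{1/2}Y$, with $Y$ as above. Put

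$$X=\tfrac12\left(X_1+X_2-\tfrac12I\right),\qquad r=\lfloor k\,\Phi(\tfrac12-\tfrac\theta8)\rfloor,$$

and let $n_-$ be the number of negative eigenvalues of $X$. This counts the eigenvalues of $Y$ below $\frac12-\frac{\sigma\theta}4+O(\theta^2)$. By (4.3), $\lambda_{r\pm2}(Y)=\frac12-\frac\theta8+o(\theta)$ in probability. Hence, with probability tending to one,

$$(4.4)\qquad n_-\le r-3\ \text{ if }\sigma=1,\qquad n_-\ge r+2\ \text{ if }\sigma=0 .$$

By the first two facts and Markov's inequality, we may also assume

$$(4.5)\qquad\|X_1\|\le1,\qquad k^{-2}\le|\lambda_j(X)|\le1,\qquad\sum_j|\lambda_j(X)|^{-1}\le k\log^{3/2}k .$$

We condition on such a sample.

Let $N_0=\lceil7\log k\rceil$. Let $\omega_1\ge\dots\ge\omega_L$ list the numbers $1,\frac12,\frac14,\dots$, each $N_0$ times, ending with the first power of two below $k^{-2}$. Then $L\le C\log^2k$. Define

$$\pi_s(\lambda)=\prod_{t<s}\frac{\omega_t-\lambda}{\omega_t+\lambda}.$$

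For $k^{-2}\le\lambda\le1$, all factors have modulus at most one, and the $N_0$ factors with $\lambda\le\omega_t<2\lambda$ are at most $1/3$. Thus $|\pi_s(\lambda)|\le k^{-7}$ whenever $\omega_s<\lambda$, and

$$(4.6)\qquad\sum_{s=1}^L\pi_s(\lambda)^2/\omega_s\le3N_0/\lambda .$$

Processor 2 draws a $k\times r$ matrix $G$ of independent $N(0,1/k)$ entries. For $x=(x_0,x_1,\dots,x_L)\in\mathbb R^r\times(\mathbb R^k)^L$, write $y_s=\sqrt{\omega_s}\,x_s$ and $y_{L+1}=0$. Define $Sx\in(\mathbb R^k)^{L+1}$ by

$$(Sx)_0=Gx_0-y_1,\qquad (Sx)_s=\omega_s^{-1/2}\left[(\omega_s-X)y_s-(\omega_s+X)y_{s+1}\right].$$

Write $S=S_1+S_2$, where $S_1$ collects the terms containing $X_1$. Processor $i$ knows $S_i$. Moreover, $\|S_1\|\le1$ and $S_1\mathbf e=0$. Let $R_i$ be the orthogonal reflection fixing $\mathcal E_i$, where

$$\mathcal E_1=\{(x,S_1x)\},\qquad\mathcal E_2=\{(x,-S_2x)\}.$$

The ambient dimension is $d=r+k(2L+1)$. The codimensions are even, so $R_i\in SO(d)$. Note that $\mathbf e\in\mathcal E_1$.

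In an eigenbasis of $X$, split the rows of $G$ into $G_-$ and $G_+$ according to the sign of the eigenvalue. These are independent Gaussian matrices.

Suppose $\sigma=1$. Let $x_0$ be the shortest vector in $\ker G_-$ with first entry one. The Wishart identity and (4.4) give

$$\mathbb E|x_0|^2=1+n_-/(r-n_--2)\le k.$$

Thus $y_1=Gx_0$ lies in the positive eigenspace, and its coordinates have second moments at most one. Set $y_s=\pi_s(X)y_1$ for $s\le L$. By (4.5) and (4.6), $\mathbb E|x|^2\le Ck\log^{5/2}k$. Only the last block of $Sx$ is nonzero, and $|Sx|\le3k^{-6}|x|$. For $\zeta=(x,S_1x)$ we have

$$|\zeta-R_1R_2\zeta|=|\zeta-R_2\zeta|\le2|Sx|.$$

Markov's inequality now gives (4.1) with probability tending to one.

Suppose $\sigma=0$. Let $p_0=G_-(G_-^TG_-)^{-1}\mathbf e$, regarded as a vector in the negative eigenspace. Then $G^Tp_0=\mathbf e$ and $\mathbb E|p_0|^2\le k$. By rotational invariance, each coordinate has second moment at most $k/n_-\le2$. Set

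$$p_s=\sqrt{\omega_s}\,(\omega_s-X)^{-1}\pi_s(-X)p_0,\qquad 1\le s\le L,$$

where the operators act on the negative eigenspace. The sum $p\cdot Sx$ telescopes to $p_0\cdot Gx_0$, so $S^Tp=\mathbf e$. Again (4.5) and (4.6) give $\mathbb E|p|^2\le Ck\log^{5/2}k$.

The vector $\xi'=(S_2^Tp,p)$ is orthogonal to $\mathcal E_2$, and $\xi'-\mathbf e=(-S_1^Tp,p)$ is orthogonal to $\mathcal E_1$. Hence $R_1R_2\xi'=\xi'-2\mathbf e$ and $|\xi'|\le1+2|p|$. By Markov's inequality, $\xi=\xi'/2$ satisfies (4.2) with probability tending to one. $\square$

## 5 Analysis of arbitrary algorithms

This section proves the main result, which shows that the cost of Algorithm 3.1 is optimal up to logarithms.

**Theorem 5.1** *There are absolute constants $M_0$ and $c>0$ such that, if $M\ge M_0$ and $\varepsilon\le M^{-4}$, every $\varepsilon$-solver has cost*

$$(5.1)\qquad\mathcal C\ge\frac{c\,nM}{(\log M)^9}.$$

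*This remains true if the solver is only required to work for smooth, compactly supported, divergence free winds.*

The proof requires three lemmas. The first reduces the construction of winds to a problem on the square grid graph $\mathbb Z^2$. A *flow* is an antisymmetric function $f(x,y)$ on adjacent vertices. It acts on vertex functions by

$$(\mathcal K_fz)(x)=\sum_yf(x,y)z(y).$$

It is a *circulation* if $\mathcal K_f1=0$. We place the vertex $x$ at the mesh node $12x$. All constructions below stay away from $\partial\Omega$.

**Lemma 5.1** *Let $f$ be a finitely supported circulation. There are a smooth divergence free wind $w$ with $\|w\|_\infty\le C\max|f|$, and a linear map $z\mapsto\hat z\in Z$, such that $\hat z(12x)=(z(x),0)$, $|\hat z|_1\le C|z|$, and*

$$(5.2)\qquad K_w(\hat z,v)=\sum_x(\mathcal K_fz)(x)\,v_1(12x)\quad\textit{for all }v\in\mathbf V_h .$$

*The values of $w$ and $\hat z$ depend linearly on those of $f$ and $z$, respectively, within a bounded distance.*

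**Proof:** Draw the edge from $(0,0)$ to $(12,0)$ as the mesh path through

$$(0,0),\ (4,0),\ (4,1),\ (5,2),\ (8,2),\ (8,0),\ (12,0).$$

It has 15 edges and avoids the centers of the macro cells. Draw the other horizontal edges by translation, and the vertical edges by exchanging coordinates. These paths meet only at their ends.

Write $f$ as a sum of counterclockwise circulations around the faces. Let $\psi^0$ equal twice the strength of each circulation on the corresponding face of the drawing. Its jumps are at most $2\max|f|$. Mollify $\psi^0$ at radius $1/2$, and add a multiple of a fixed smooth bump in each triangle to restore its mean there. This gives $\psi$ with $|\nabla\psi|\le C\max|f|$. Set $w=(\partial_2\psi,-\partial_1\psi)$.

Integration by parts gives

$$K_w(u,v)=-\sum_{a=1}^2\int\psi\det(\nabla u_a,\nabla v_a).$$

The determinants are constant on triangles, so $\psi$ may be replaced by $\psi^0$. For a face with consecutive boundary nodes $p_j$, Green's formula gives

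$$-2\int\det(\nabla u_a,\nabla v_a)=\sum_j\left(u_a(p_{j+1})-u_a(p_{j-1})\right)v_a(p_j).$$

Thus $K_w$ acts on each component as the flow obtained by sending $f(x,y)$ along the path from $12x$ to $12y$.

On this path let $\hat z$ alternate between $(z(x),0)$ and $(z(y),0)$. This is consistent at both ends because the length is odd. Each interior node of the path has equal values at its two neighbors, and (5.2) follows.

It remains to choose the values off the paths. By linearity, it suffices to treat the indicator function of one vertex. Apply Lemma 2.1 to the macro cells of the sixteen surrounding faces, with $\mathcal N$ the interior nodes off the paths. The cells of one face are joined through midpoints. Adjacent faces are linked through a translate of $(4,2)$ or $(2,4)$, which is not on a path. We obtain one fixed field of bounded support in $Z$. Its translates have bounded overlap, which proves the norm estimate. $\square$

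A *jet* is a directed path carrying unit flow. A function which is constant along a jet satisfies $\mathcal K_fz=0$ at its interior vertices. We encode a signal $s\in\mathbb R^d$ on $2d$ parallel jets by the values $s_1,-s_1,\dots,s_d,-s_d$.

**Lemma 5.2** *Consider four adjacent upward jets and a rotation $U\in SO(2)$. The flow can be changed within these four columns and $C$ rows, preserving $\mathcal K_f1=0$ and with $|f|\le C$, so that the following holds. For every $s\in\mathbb R^2$ there is a solution of $\mathcal K_fz=0$, bounded by $C|s|$, which encodes $s$ below these rows and $Us$ above them.*

**Proof:** We first ignore the condition $\mathcal K_f1=0$. Between two adjacent jets add a horizontal flow $b_j$ in row $j$. If $\zeta_j=z(1,j)+\mathrm iz(2,j)$, the equation $\mathcal K_fz=0$ reads

$$\zeta_{j+1}=\zeta_{j-1}+\mathrm ib_j\zeta_j .$$

Take $b_1=b_3=\tan(t/2)$ and $b_2=\sin t$. Starting from $\zeta_0=\zeta_1=1$, we find $\zeta_2=1+\mathrm i\tan(t/2)$ and $\zeta_3=\zeta_4=e^{\mathrm it}$. Three rows therefore rotate the values on two adjacent jets by the angle $t$.

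Let $J_{12},J_{23},J_{34}$ be the generators of these rotations in $SO(4)$, and fix a small $t_0>0$. Conjugate $J_{12}$ by $e^{t_0J_{23}}$, and conjugate both the result and $J_{23}$ by $e^{t_0J_{34}}$. With the original three, these matrices form a basis of the Lie algebra. By the inverse function theorem, every element of a fixed neighborhood of the identity is a product of a bounded number of adjacent rotations, with total angle at most $Ct_0$.

Suppose that $U$ is close to the identity. Apply this to the element of $SO(4)$ which acts as $U$ on the encoded signals and fixes their orthogonal complement. It fixes $(1,1,1,1)$. Hence the solution $a$ which equals one below the modified rows also equals one above them. For $t_0$ small, $1/2\le a\le2$ throughout. Define

$$f'(x,y)=a(x)f(x,y)a(y).$$

Then $\mathcal K_{f'}(z/a)=a\,\mathcal K_fz$. In particular $\mathcal K_{f'}1=0$, and $f'$ has the required properties. A general $U$ is a bounded power of a rotation close to the identity, so it is obtained by stacking such constructions. $\square$

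**Lemma 5.3** *Let $R_1,R_2\in SO(d)$, with $d$ as in Theorem 4.1, and let $\Lambda=k\log^3k$. For large $k$ there are a square $Q$ of side at most $Cd$ centered on the cut, a smooth divergence free wind $w$ supported in $Q$ with $\|w\|_\infty\le C$, and a fixed functional $g$ with the following properties. The wind in $\Omega_i$ depends only on $R_i$. The functional is a signed sum of four nodal values in $\Omega_1$, and $|g(v)|\le C|v|_{1,Q\cap\Omega_1}$. Moreover:*

*(i) If $R_1R_2$ is resonant, some $z\in Z$ supported in $Q$ satisfies $g(z)\ge1$, $|z|_1\le\Lambda$, and $|K_w(z,v)|\le Ck^{-4}|v|_1$ for all $v\in\mathbf V_h$.*

*(ii) If $R_1R_2$ is nonresonant, some $y\in Z$ supported in $Q$ satisfies $|y|_1\le\Lambda$ and $K_w(y,v)=g(v)$ for all $v\in\mathbf V_h$.*

**Proof:** Take $2d$ concentric rectangular jets of length $O(d)$, whose left sides run upward across the cut in adjacent columns. By parallel Givens elimination [20], each element of $SO(d)$ is a product of at most $2d$ layers of disjoint rotations of adjacent coordinates. Using Lemma 5.2, implement $R_1$ on the left sides below the cut and $R_2$ above it. Leave a sufficiently large fixed number of rows around the cut unchanged. Let $w$ be given by Lemma 5.1.

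Number these columns $1,\dots,2d$. Define $\mathbf g(v)\in\mathbb R^d$ by

$$\mathbf g(v)_a=\sum_{j=-2}^{-1}\Big[v_1\big(12(2a-1,j)\big)-v_1\big(12(2a,j)\big)\Big],$$

and let $g=\mathbf g\cdot\mathbf e$. These are local differences, so $|\mathbf g(v)|\le C|v|_{1,Q\cap\Omega_1}$.

Given $s\in\mathbb R^d$, encode it in row $-1$ and follow the jets once around. The signal arrives in row $-2$ as $R_1R_2s$. The resulting vertex function $z_s$ satisfies $\mathcal K_fz_s=0$ except in these two rows of the left sides. Every layer preserves the norm of the signal, so $|z_s|^2\le Cd|s|^2$. Lemma 5.1 gives

$$(5.3)\qquad K_w(\hat z_s,v)=(s-R_1R_2s)\cdot\mathbf g(v),\qquad|\hat z_s|_1^2\le Cd|s|^2 .$$

Also $g(\hat z_s)=2(s+R_1R_2s)\cdot\mathbf e$. Take $s=\zeta$ from (4.1) for (i), and $s=\xi$ from (4.2) for (ii). In both cases $Cd|s|^2\le Ck^2\log^5k\le\Lambda^2$. $\square$

We finally need the following inequality from [10, inequality (10) and Theorems 4 and 5]. Suppose that two parties observe the two members of independent standard normal pairs of correlation $\theta$, and run a randomized interactive protocol of at most $b$ bits. If $\mathbb P^\theta$ is the law of the transcript, then the relative entropy, in bits, satisfies

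$$(5.4)\qquad \operatorname{KL}(\mathbb P^\theta\,\|\,\mathbb P^0)\le\theta^2b .$$

**Proof (of Theorem 5.1):** Let $k$ be the largest even integer below $M/\log^4M$, and put $\mu=\Lambda^2\log k$. Then $\mu\le M^2/\log M$ and $d=o(n)$. Place $m\ge cn/d$ disjoint translates $Q_1,\dots,Q_m$ of $Q$ along the cut, aligned with the macro cells.

Let $\sigma_1,\dots,\sigma_m$ be independent uniform bits, and give the processors independent $\sigma_i$-samples. Theorem 4.1 and Lemma 5.3 turn the $i$-th sample into a wind $w_i$ on $Q_i$, with functional $g_i$. The wind $w=\mu\sum_iw_i$ satisfies $\|w\|_\infty\le C\mu\le P$, and each processor knows it on its own half. We show that $O(\log k)$ calls to the solver recover most of the bits.

Let $u^i$ solve (2.2) with load $g_i$, and set

$$G_i=g_i(u^i)=|u^i|_1^2 .$$

The bound on $g_i$ gives $G_i\le C_0$ for a constant $C_0$. If block $i$ is resonant, test the equation for $u^i$ with $z$ from Lemma 5.3. This gives $1\le(\Lambda+C\mu k^{-4})|u^i|_1$, so

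$$(5.5)\qquad G_i\ge1/(4\Lambda^2).$$

Suppose instead that block $i$ is nonresonant, and let $u$ be the solution for any linear combination of the $g_j$. The load vanishes on the field $y$ of Lemma 5.3, since $g_i(y)=K_{w_i}(y,y)=0$ and the squares are disjoint. Testing with $y$ gives $D(u,y)=\mu g_i(u)$. Hence

$$(5.6)\qquad|g_i(u)|\le\mu^{-1}\Lambda\,|u|_{1,Q_i}.$$

Strongly resonant blocks could mask the others, so we remove them in stages. Let $\gamma_t=C_0(3/4)^t$, and let $N=O(\log k)$ be the first index with $\gamma_N\le1/\mu$. Start with $\mathcal S_0=\{1,\dots,m\}$. At stage $t<N$, processor 1 draws independent signs and forms

$$F=\sum_{i\in\mathcal S_t}\pm g_i .$$

The load of processor 2 is zero. They apply the solver to $F/(2\sqrt m)$ and rescale, obtaining $\tilde u$ with $\mathbb E|\tilde u-u|^2_{1,\Omega_1}\le4\varepsilon^2m$. Processor 1 forms $\mathcal S_{t+1}$ by removing the indices with $|g_i(\tilde u)|\ge\gamma_t/2$.

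Call $i$ *spoiled* at stage $t$ if $|g_i(\tilde u-u)|\ge\gamma_t/4$. Since $\varepsilon\le\mu^{-2}$ and $\gamma_t>1/\mu$, the expected number of spoiled indices is at most

$$(5.7)\qquad C\varepsilon^2m/\gamma_t^2\le Cm\gamma_t/\mu .$$

Let $\Psi_t=\mathbb E\sum_{i\in\mathcal S_t}G_i$. By independence of the signs, this is also $\mathbb E|u|_1^2$ at stage $t$.

For $i\in\mathcal S_t$, reversing its sign changes $g_i(u)$ by $2G_i$. Thus $|g_i(u)|\ge G_i$ with probability at least $1/2$. When this happens and $G_i\ge\gamma_t$, the index is removed or spoiled. Using (5.7), we get for large $k$

$$\Psi_{t+1}\le\tfrac12\Psi_t+\tfrac12m\gamma_t+CC_0m\gamma_t/\mu\le\tfrac12\Psi_t+m\gamma_t .$$

By induction, $\Psi_t\le4m\gamma_t$.

By (5.5), the expected number of resonant blocks left in $\mathcal S_N$ is at most $4\Lambda^2\Psi_N\le16m/\log k$. A nonresonant block can be removed only if it is spoiled or $|g_i(u)|\ge\gamma_t/4$. By (5.6) and (5.7), the expected number of such removals is at most

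$$\sum_{t<N}\left(\frac{16\Lambda^2\Psi_t}{\mu^2\gamma_t^2}+\frac{Cm\gamma_t}\mu\right)\le\frac{Cm\Lambda^2}{\mu}=\frac{Cm}{\log k}.$$

Processor 1 now announces the guess $\sigma_i=0$ for $i\in\mathcal S_N$, and $\sigma_i=1$ otherwise. By Theorem 4.1, the expected fraction of wrong guesses tends to zero as $k\to\infty$, uniformly in $m$.

Let $\Pi$ be the whole transcript, which has at most $N\mathcal C+m$ bits. Independence of the $\sigma_i$ and Fano's inequality give $I(\sigma;\Pi)\ge m/2$ for large $k$.

For a fixed vector $\sigma$, the samples with $\sigma_i=0$ are private randomness, and all other pairs have correlation $\theta$. Thus (5.4) bounds the relative entropy of the law of $\Pi$ given $\sigma$ with respect to its law given the zero vector. The mutual information is at most the average of these relative entropies. Therefore

$$m/2\le\theta^2(N\mathcal C+m).$$

It follows that

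$$\mathcal C\ge\frac{cmk^2}{\log^3k}\ge\frac{cnk}{\log^5k}\ge\frac{cnM}{\log^9M}.$$

This proves (5.1). $\square$

**Remark 5.1** The square root in the lower bound comes from (5.3). Up to logarithms, the signals in (4.1) and (4.2) have squared norm $k$ and travel a distance $k$. Their viscous energy is therefore $k^2$, and a cell Péclet number of this size suffices to distinguish the two cases. Doing so takes about $k^2$ bits on a part of the cut of length about $k$.

## 6 Application to preconditioned iterative methods

Here we restate Theorem 5.1 as a bound on convergence factors for the discretization of Section 2.

**Corollary 6.1** *Let $M\ge M_0$, $\Gamma\ge1$ and $0<\rho<1$. Consider an iteration for (2.2) whose set-up and steps each exchange at most $\beta n$ bits. Suppose that its velocity error after $t$ steps is at most $\Gamma\rho^t$ in the $H^1$ seminorm, for all loads and all smooth divergence free winds allowed in (2.2). Then*

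$$1-\rho\le\frac{C\beta(\log M)^9\log(\Gamma M)}{M}.$$

**Proof:** After $t=\lceil\log(\Gamma M^4)/(1-\rho)\rceil$ steps, the iteration is an $M^{-4}$-solver of cost at most $(t+1)\beta n$. Apply (5.1). $\square$

A product with the system matrix, an inner product, a Gauss–Seidel sweep, and a multigrid V-cycle with bounded stencils each send $O(n)$ numbers across the cut. So does a global Stokes solve by substructuring, because its interface matrix is independent of the wind. Computations within either half cost nothing.

The corollary therefore applies, with $\beta$ polylogarithmic in $n$, to any method whose set-up and steps use polylogarithmically many of these operations on numbers of polylogarithmic length. This includes the Uzawa algorithms of [5] with multigrid preconditioning, provided that inner iterations are counted as steps. If $\Gamma$ is polynomial in $1/h$ and $\nu=h^{1+s}$ with $0<s\le2$, every such method has

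$$1-\rho\le h^{s/2}\,(\log(1/h))^{O(1)}$$

for small $h$.

**Remark 6.1** If the viscosity in the discrete equations is raised to $h$, then $P=1$ and Theorem 3.1 requires only polylogarithmically many exchanges. It is pointed out in [5] that stabilization changes the flow being computed. Theorems 3.1 and 5.1 show that retaining the true viscosity multiplies the worst-case communication by $M$, up to logarithms.

**Remark 6.2** The winds of Section 5 vary on the mesh scale and do not belong to $\mathbf V_h$. We have not shown that the lower bound holds for the winds produced by a Picard iteration. Our results are consistent with the robustness observed in [3] and [8] for particular flows and other discretizations.

## References

[1] M. Aizenman, R. Peled, J. Schenker, M. Shamis, and S. Sodin. Matrix regularizing effects of Gaussian perturbations. *Commun. Contemp. Math.*, 19:1750028, 2017.

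[2] M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.*, 95:1–28, 2003.

[3] M. Benzi and M.A. Olshanskii. An augmented Lagrangian-based approach to the Oseen problem. *SIAM J. Sci. Comput.*, 28:2095–2113, 2006.

[4] S. Börm. Approximation of solution operators of elliptic partial differential equations by $\mathcal H$- and $\mathcal H^2$-matrices. *Numer. Math.*, 115:165–193, 2010.

[5] J.H. Bramble, J.E. Pasciak, and A.T. Vassilev. Inexact Uzawa algorithms for nonsymmetric saddle point problems. Published as: Uzawa type algorithms for nonsymmetric saddle point problems. *Math. Comp.*, 69:667–689, 2000.

[6] M. Dereziński, E.N. Epperly, and R.A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[7] H.C. Elman. Preconditioning for the steady-state Navier–Stokes equations with low viscosity. *SIAM J. Sci. Comput.*, 20:1299–1316, 1999.

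[8] P.E. Farrell, L. Mitchell, L.R. Scott, and F. Wechsung. A Reynolds-robust preconditioner for the Scott–Vogelius discretization of the stationary incompressible Navier–Stokes equations. arXiv:2004.09398, 2020.

[9] M. Ghadiri, Y.T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.

[10] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. arXiv:1901.09100, 2019.

[11] P.W. Hemker. Mixed defect correction iteration for the accurate solution of the convection diffusion equation. In *Multigrid Methods*, Lecture Notes in Math. 960, Springer-Verlag, 1982.

[12] D.B. Kaplan. A method for simulating chiral fermions on the lattice. *Phys. Lett. B*, 288:342–347, 1992.

[13] C. Johnson and J. Pitkäranta. Analysis of some mixed finite element methods related to reduced integration. *Math. Comp.*, 38:375–400, 1982.

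[14] D. Kay, D. Loghin, and A. Wathen. A preconditioner for the steady-state Navier–Stokes equations. *SIAM J. Sci. Comput.*, 24:237–256, 2002.

[15] R. Kyng and P. Zhang. Hardness results for structured linear systems. In *Proc. 58th IEEE Symposium on Foundations of Computer Science*, 2017.

[16] P. Li and J. Wang. Counting dimensions of $L$-harmonic functions. *Ann. of Math.*, 152:645–658, 2000.

[17] S. O'Rourke. Gaussian fluctuations of eigenvalues in Wigner random matrices. *J. Stat. Phys.*, 138:1045–1066, 2010. arXiv:0909.2677.

[18] M. Reck, A. Zeilinger, H.J. Bernstein, and P. Bertani. Experimental realization of any discrete unitary operator. *Phys. Rev. Lett.*, 73:58–61, 1994.

[19] B.W. Reichardt. Reflections for quantum query algorithms. In *Proc. 22nd ACM-SIAM Symposium on Discrete Algorithms*, 2011.

[20] A.H. Sameh and D.J. Kuck. On stable parallel linear system solvers. *J. ACM*, 25:81–91, 1978.

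[21] A. Saunier, L. Agelas, A. Anciaux Sedrakian, I. Ben Gharbia, and X. Claeys. Hierarchical matrix approximability of inverse of convection dominated finite element matrices. arXiv:2512.04824, 2025.

[22] J.N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 3:231–243, 1987.

[23] S.S. Vempala, R. Wang, and D.P. Woodruff. The communication complexity of optimization. arXiv:1906.05832, 2019.
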